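# An Asymptotically Optimal Heuristic for Partitioning High-Dimensional Toroidal Meshes with Diagonals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stencil computation is a mesh whose nodes stand for work and whose edges stand for messages. One wants to divide it evenly among $p$ processors so that the busiest processor communicates as little as possible. In this paper, we find the optimum, with its leading constant, for the $d$-dimensional toroidal mesh of side $k$ with all diagonals. The result holds when $d$ and $p$ tend to infinity at any relative rate, for every $k$ at which it is possible to cut a vanishing fraction of the edges. A randomized heuristic attains the optimum to first order. Congruent boxes miss it by an unbounded factor, and the isoperimetric lower bound falls short by a factor of at least $\sqrt2-o(1)$. The main tool is a dimension-free theorem that converts the noise sensitivity of a partition into surface area with almost no loss.

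Keywords: load partitioning and balancing, meshes with diagonals, isoperimetry, noise sensitivity.

## 1 Introduction

The running time of a parallel computation depends on how its work is divided. Many heuristics are available for this task, but the best division is known for few graphs.

The computation is modeled by an undirected graph, and each processor receives a subset of the nodes. An edge is *external* to a subset if exactly one of its ends lies in it. The *load* of a subset is its node weight plus its number of external edges, and the *bottleneck* cost of a partition is its largest load. An *equi-partition* is one whose subsets have the same size.

For arbitrary graphs there are polylogarithmic bicriteria approximations [3]. Exact results for $k$-ary $n$-cubes appear in [15]. Mao and Nicol [11] showed that their heuristic PAIRING is optimal for hypercubes and some toroidal meshes, and reported that it is not optimal for meshes with diagonals. Their method for proving optimality is to bound the external edges of one subset at a time.

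Raz [17], Kindler, O'Donnell, Rao and Wigderson [7], and Alon and Klartag [1] showed that high-dimensional tori can be cut much more cheaply than along coordinate planes. These works do not determine a sharp constant. Recently Novaga and Song [16] proved that the least surface area of a convex lattice tile is asymptotically $\sqrt2$ times that of a ball of equal volume. They combine Gaussian smoothing with the multi-bubble theorem of Milman and Neeman [12], and we use that step too.

In this paper, we treat the toroidal mesh with diagonals, of side $k$ and dimension $d$, with no restriction on the shapes of the $p$ subsets. Let $d,p\to\infty$. We show that the optimal fraction of external edges is $(1+o(1))\varepsilon^*$, provided that $\varepsilon^*\to0$, where

$$\varepsilon^*=\frac1k\sqrt{\frac{2d}{3\pi}\,J\Big(\frac{\ln p}{d}\Big)}\tag{1}$$

and $J$ is given by a one-dimensional variational problem. In particular,

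$$\varepsilon^*\sim\frac4k\sqrt{\frac{\pi\ln p}{3}}\quad\text{if }\ln p\ll d,\qquad\qquad \varepsilon^*\sim\frac{2p^{1/d}}{k}\sqrt{\frac{ed}{3}}\quad\text{if }\ln p\gg d.$$

If $\varepsilon^*$ stays away from zero, every equi-partition cuts a constant fraction of the edges.

Three things separate this problem from a Euclidean one. First, $k$ may be far smaller than $d$, so we cannot pass to a continuum limit. Second, mesh edges do not measure Euclidean area: a hyperplane with normal $(1,1,0,\ldots,0)$ is cheaper than a typical hyperplane. Third, when $\ln p=O(d)$ the subsets can wrap around the torus, and a ball is the wrong comparison. These are handled in Theorem 3, in Lemmas 7 and 8, and in Lemma 6, respectively.

The paper proceeds as follows. Section 2 defines the problems and states the main theorem. Section 3 presents the heuristic, RACE. Section 4 relates noise sensitivity to surface area, and Section 5 proves that RACE is asymptotically optimal. Section 6 concludes.

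## 2 Problem formulations

For $k\ge3$, the *toroidal mesh with diagonals* has node set $V=\mathbb Z_k^d$. Two distinct nodes are adjacent if they differ by at most one, modulo $k$, in every coordinate. Let $n=k^d$, and let $E(A)$ be the set of external edges of $A\subseteq V$. We consider two problems of [11] on this graph.

MESH PARTITION

INSTANCE: Integers $k,d,p,s$ with $n=s\cdot p$, and a node weight $w>0$.

QUESTION: What is the minimum of $\max_i\{w|V_i|+|E(V_i)|\}$ over partitions $V_1,\ldots,V_p$ of $V$?

SIMPLE MESH PARTITION

INSTANCE: Integers $k,d,p,s$ with $n=s\cdot p$.

QUESTION: What is the minimum of $\max_i|E(V_i)|$ over partitions with $|V_i|=s$ for all $i$?

Throughout, $v$ is uniform in $\{-1,0,1\}^d$, and $C$ denotes absolute constants. Put

$$\partial A=3^{-d}|E(A)|=\sum_{x\in A}\Pr[x+v\notin A].$$

The *cut fraction* of a partition is $\frac1n\sum_i\partial V_i$. It is the probability that a uniform node $x$ is separated from $x+v$.

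For a probability density $f=g^2$ on $\mathbb R/\mathbb Z$ or on $\mathbb R$, with $g$ Lipschitz, let $\mathrm{Ent}\,f=\int f\ln f$ and $\mathrm{Fis}\,f=4\int g'^2$. For $\rho\ge0$, define

$$J(\rho)=\inf\Big\{\sum_j a_j\,\mathrm{Fis}\,f_j:\ \sum_j a_j\,\mathrm{Ent}\,f_j\ge\rho\Big\}.$$

The infimum is over finitely many densities $f_j$ on $\mathbb R/\mathbb Z$ and weights $a_j\ge0$ of sum one. The function $J$ is finite, convex and nondecreasing.

**Lemma 1.** *We have $J(\rho)\ge8\pi^2\rho$. Moreover, $J(\rho)\sim8\pi^2\rho$ as $\rho\to0$, and $J(\rho)\sim2\pi e\cdot e^{2\rho}$ as $\rho\to\infty$.*

**Proof** The inequality is the logarithmic Sobolev inequality on the circle [19]. Mixing $1+\delta\cos2\pi x$ with the uniform density, for small $\delta$, shows that it is sharp at $0$.

On $\mathbb R$, Stam's inequality [18] states that $\mathrm{Fis}\,f\ge2\pi e\cdot e^{2\mathrm{Ent}\,f}$, with equality for Gaussians. Shrinking a compactly supported approximation of a Gaussian gives the upper bound at $\infty$.

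For the lower bound, take a compactly supported Lipschitz $\chi$ with $\sum_{z\in\mathbb Z}\chi(x+z)^2=1$. Choose it so that at most two terms are nonzero, and only one outside an arc of length $\delta$. For a density $f$ on the circle, $\tilde f(x)=f(x+y)\chi(x)^2$ is a density on $\mathbb R$. Since $\sum_z(\chi\chi')(x+z)=0$, we have $\mathrm{Fis}\,\tilde f\le\mathrm{Fis}\,f+C_\delta$. For some $y$ the arc has mass at most $\delta$, and then $\mathrm{Ent}\,\tilde f\ge\mathrm{Ent}\,f-\delta$. Stam's inequality and convexity give $J(\rho)\ge2\pi e\cdot e^{2\rho-2\delta}-C_\delta$. □

Let $d,p\to\infty$. For fixed $K$, it follows that

$$J\big((\ln p-K)/d\big)\sim J\big((\ln p)/d\big).\tag{2}$$

Indeed, pass to a subsequence on which $(\ln p)/d$ converges in $[0,\infty]$, and use Lemma 1 or continuity.

**Theorem 1.** *Consider a sequence of instances with $d\to\infty$ and $p\to\infty$, and let $\varepsilon^*$ be given by (1).*

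*(a) If $\varepsilon^*\to0$, the optimum of* SIMPLE MESH PARTITION *is $(1+o(1))\,\varepsilon^*3^ds$. If also $w\ge3^d\varepsilon^*$, the optimum of* MESH PARTITION *is $ws+(1+o(1))\,\varepsilon^*3^ds$. With a suitable kernel, RACE attains these values with probability $1-o(1)$.*

*(b) If $\varepsilon^*$ is bounded away from zero, so is the least cut fraction of an equi-partition.*

The condition on $w$ says that computation costs at least as much as communication. It includes the assumption $w\ge|E|$ of [11]. The proof is completed in Section 5.

## 3 A Heuristic

We regard $V$ as a subset of the torus $\mathbb T=(\mathbb R/k\mathbb Z)^d$. Integrals over a torus always use its uniform probability measure. A *kernel* is a nonzero Lipschitz function $F\ge0$ on $\mathbb T$. In RACE, sites arrive at random times and compete for nodes. A site is favored if it arrives early and its kernel is large at the node.

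```
set score(x) to infinity for every node x, and t to 0;
while t < (max F) * (largest score) do
   increase t by an exponential variable of mean 1;
   choose a site y uniformly in the torus;
   for each node x with t / F(x - y) < score(x) do
      set score(x) to t / F(x - y) and owner(x) to y;
group the nodes into cells by owner;
cut and pack the cells into p equal subsets (Lemma 3).
```

The competition is a known form of correlated sampling; see [2] and [10]. We need the following estimate for it. On a finite measure space $\Omega$, run a unit-rate Poisson process of pairs $(y,t)\in\Omega\times(0,\infty)$. The *winner* for a probability density $P$ is the pair minimizing $t/P(y)$.

**Lemma 2.** *The winners for $P$ and $Q$ differ with probability at most*
$$\frac12\iint|P(y)Q(z)-P(z)Q(y)|\,dy\,dz.$$

**Proof** Let $D(y)=\int(P(y)Q(z)-P(z)Q(y))_+\,dz$, so that the stated bound is $\int D$. Suppose $P(y)Q(y)>0$. A pair $(y,t)$ wins for both densities if no other pair lies in a region of measure $tM(y)$, where

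$$M(y)=\int\max\Big\{\frac{P(z)}{P(y)},\frac{Q(z)}{Q(y)}\Big\}dz=\frac{Q(y)+D(y)}{P(y)Q(y)}.$$

So the winners agree with probability $\int_{PQ>0}1/M$. Since $Q+D\ge P$, we have $P-1/M=PD/(Q+D)\le D$. Where $PQ=0$ we have $P\le D$ directly. Now integrate. □

Divide the segment from $x$ to $x+v$ into many equal steps and apply Lemma 2 to each. In the limit, the expected cut fraction of the cells of RACE is at most

$$\frac1{2(\int F)^2}\,\mathbb E_v\iint\big|F(y)\,v\cdot\nabla F(z)-F(z)\,v\cdot\nabla F(y)\big|\,dy\,dz.\tag{3}$$

A *layer* of a node set consists of its nodes with a given first coordinate. The next lemma turns a bound on the total cut into a bound for every processor.

**Lemma 3.** *Let $0<\eta\le1$. Suppose that a partition into cells has cut fraction at most $\varepsilon$, that each cell has at most $\eta s$ nodes, and that each layer of a cell has at most $\eta^2\varepsilon s$ nodes. Then there is an equi-partition with $\max_i\partial V_i\le(1+32\eta)\varepsilon s$.*

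**Proof** Let $b(x)$ be the probability that $x+v$ is outside the cell of $x$. Note that $b(x)\le1\le\eta^2\varepsilon s$. Sort each cell by first coordinate. In an interval $Q$ of this order, only nodes of the first two and last two layers can have a neighbor in the same cell but outside $Q$. Hence $\partial Q\le b(Q)+4\eta^2\varepsilon s$.

Cut each cell of $b$-weight above $3\eta\varepsilon s$ into intervals of $b$-weight between $\eta\varepsilon s$ and $3\eta\varepsilon s$. Leave the other cells whole. The resulting pieces have cut fraction $\varepsilon'\le(1+4\eta)\varepsilon$, and every subinterval $Q$ of a piece has $\partial Q\le7\eta\varepsilon s$.

Over the pieces, the numbers $\partial Q-\varepsilon'|Q|$ sum to zero and are at most $7\eta\varepsilon s$ in absolute value. Order the pieces so that all partial sums obey the same bound, by always taking a term whose sign opposes the current sum. Cut this list into $p$ runs of $s$ nodes. In each run the whole pieces contribute at most $\varepsilon's+14\eta\varepsilon s$, and the two partial pieces at most $14\eta\varepsilon s$. □

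**Theorem 2.** *Fix $0<\eta\le1$, and let $d,p\to\infty$ and $\varepsilon^*\to0$. Eventually there is a kernel $F$ with these properties. Every translate of $\{F>0\}$ contains at most $\eta s$ nodes, and at most $\eta^2\varepsilon^*s$ in each layer. The quantity (3) is at most $(1+\eta)\varepsilon^*$.*

**Proof** By passing to subsequences, assume that $\rho=(\ln p)/d$ converges in $[0,\infty]$. We choose a constant $c>0$ and densities $f_1,\ldots,f_m$ on the circle, with $m\le d$ and $m\to\infty$, such that

$$\sum_j\mathrm{Ent}\,f_j\ge\ln p+3cm,\qquad \mathcal F:=\sum_j\mathrm{Fis}\,f_j\le(1+\eta)\,dJ(\rho).$$

- If $\rho\to0$, fix a nonuniform $f$ with $\mathrm{Fis}\,f\le(1+\eta/3)8\pi^2\,\mathrm{Ent}\,f$. Use $m=\lceil(1+\eta/3)\ln p/\mathrm{Ent}\,f\rceil$ copies of it.
- If $\rho\to\rho_0\in(0,\infty)$, fix a nearly optimal mixture for $J(\rho_1)$, with $\rho_1$ slightly above $\rho_0$. Use its densities in their proportions, with $m=d$.
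- If $\rho\to\infty$, fix a compactly supported $h$ that is nearly extremal in Stam's inequality. Use $m=d$ copies of $\lambda h(\lambda x)$, where $\mathrm{Ent}\,h+\ln\lambda=\rho+3c$ and $c$ is small.

Put $\lambda=1$ in the first two cases. In all cases the $f_j$ come from a fixed finite list, up to scaling by $\lambda$. Lemma 1 gives $\lambda=o(k\varepsilon^*)$, so $\lambda=o(k)$. Define

$$F_0(x)=\prod_{j\le m}f_j(x_j/k),\qquad F=(F_0-pe^{2cm})_+.$$

Each $f_j$ has maximum and total variation $O(\lambda)$. Its average over $k$ equally spaced points is therefore $1+o(1)$. So a translate of $F_0$ has sum at most $ne^{o(m)}$ over $V$, and at most $O(\lambda/k)ne^{o(m)}$ over a layer. Markov's inequality gives the two bounds on $\{F>0\}$.

Let $Y$ have density $F_0$. Then $\ln F_0(Y)$ has mean at least $\ln p+3cm$ and variance $O(m)$. Hence $F(Y)/F_0(Y)\to1$ in probability, and $\int(F_0-F)=o(1)$. Let $\xi=\nabla\ln F_0(Y)$, so that $\mathbb E(v\cdot\xi)^2=2\mathcal F/(3k^2)$. By Cauchy–Schwarz,

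$$\mathbb E_v\int|v\cdot\nabla(F_0-F)|=\mathbb E\big[|v\cdot\xi|\,;\,F(Y)=0\big]=o(\varepsilon^*).$$

Thus (3) equals $\frac12\mathbb E|v\cdot(\xi-\xi')|+o(\varepsilon^*)$, where $\xi'$ is an independent copy of $\xi$. Up to a common scale, the terms $v_j(\xi_j-\xi_j')$ are independent centered variables from a fixed finite list, and their total variance tends to infinity. The central limit theorem, with the bound on second moments, gives

$$\tfrac12\mathbb E|v\cdot(\xi-\xi')|\sim\frac12\sqrt{\frac2\pi}\sqrt{\frac{4\mathcal F}{3k^2}}\le\sqrt{1+\eta}\;\varepsilon^*.\qquad\square$$

The same calculation with $\xi$ alone shows that this kernel can be taken to satisfy

$$\frac1{2\int F}\,\mathbb E_v\int|v\cdot\nabla F|\le(1+\eta)\frac{\varepsilon^*}{\sqrt2}.\tag{4}$$

## 4 From Noise Sensitivity to Surface Area

In this section we work on a torus $(\mathbb R/k\mathbb Z)^m$ of any dimension and any real side $k>0$. No constant depends on $k$ or $m$.

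Let $Z$ be a standard Gaussian vector. Let $\varphi$ and $\Phi$ be the normal density and distribution function. Put $I(u)=\varphi(\Phi^{-1}(u))$ and $\omega(u)=\sqrt{2\ln(1/u)}$. The function $I$ is concave, symmetric about $1/2$, and zero at $0$ and $1$. We use four known facts.

- **(G1)** A set $\Omega$ of Gaussian measure $u$ has $|\mathbb E[Z;Z\in\Omega]|\le I(u)$, with equality for half-spaces. Also $u(\omega(u)-C)\le I(u)\le u\,\omega(u)$.
- **(G2)** (Bobkov [4].) For Lipschitz $h$ with values in $[0,1]$, we have $I(\mathbb Eh(Z))\le\mathbb EI(h(Z))+\mathbb E|\nabla h(Z)|$.
- **(G3)** (Borell [5].) Let $Z,Z'$ have correlation $\cos\zeta\ge0$. Among sets $\Omega$ of measure $\Phi(a)$, half-spaces minimize $\Pr[Z\in\Omega,Z'\notin\Omega]$. The minimum is $\frac1{2\pi}\int_0^\zeta e^{-a^2/(1+\cos z)}dz$.
- **(G4)** (Milman and Neeman [12].) Among partitions into $q$ cells of given positive Gaussian measures, the sum of the Gaussian perimeters is minimized by the cells $\{z\in\mathbb R^q:z_i+b_i=\max_j(z_j+b_j)\}$, for suitable $b$. This lower bound holds in every dimension, since unused coordinates can be added.

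Write $P_\sigma h(x)=\mathbb Eh(x+\sigma Z)$. For a measurable partition $X=(X_1,\ldots,X_q)$ of the torus, let $u_i=P_\sigma1_{X_i}$, and define

$$T(\sigma)=\sum_i\int|\nabla u_i|,\qquad H(\sigma)=\frac1\sigma\sum_i\int I(u_i).$$

The *noise sensitivity* $N(\sigma)$ is the probability that a uniform $x$ is separated from $x+\sigma Z$. It is subadditive, and its Fourier expansion shows that it is nondecreasing. Let $\mathrm{Per}\,X$ be the sum of the total variations of the functions $1_{X_i}$, so that each interface is counted twice.

By (G1), $\sigma|\nabla u_i|\le I(u_i)$ pointwise. Together with (G2), this gives

$$T(\sigma)\le H(\sigma),\qquad H(\sigma')\le T(\sigma)+\frac\sigma{\sigma'}H(\sigma)\quad\text{for }\sigma'>\sigma.\tag{5}$$

The next lemma is the smoothing step of [16], in the form we need.

**Lemma 4.** *For every $\sigma>0$, $H(\sigma)\le\mathrm{Per}\,X/\sqrt2+C/\sigma$.*

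**Proof** Consider the cells in (G4), with measures $u_i$, and let $i^*$ index the cell containing $Z$. On the boundary of cell $i$, the outer normal has $i$th coordinate $-1/\sqrt2$. By the divergence theorem, the perimeters sum to $\sqrt2\,\mathbb EZ_{i^*}$.

Any random index $j$ with $\Pr[j=i]=u_i$ has $\mathbb EZ_j\le\mathbb EZ_{i^*}$, because $Z_j+b_j\le Z_{i^*}+b_{i^*}$ and $\mathbb Eb_j=\mathbb Eb_{i^*}$. Let $j$ minimize the independent exponential variables $-\ln\Phi(Z_i)/u_i$. Then $\Pr[j=i]=u_i$, and given $j=i$ the variable $Z_j$ has distribution function $\Phi^{1/u_i}$. It dominates the maximum of $\lfloor1/u_i\rfloor$ independent Gaussians, whose mean is at least $\omega(u_i)-C$. So the perimeters sum to at least $\sqrt2(\sum_iI(u_i)-C)$.

Apply (G4) to the sets $\{z:x+\sigma z\in X_i\}$ and integrate over $x$. This gives $\sigma\,\mathrm{Per}\,X\ge\sqrt2(\sigma H(\sigma)-C)$. □

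A mesh partition gives us a bound on noise sensitivity, while its surface area may be much larger than that bound suggests. Neeman [14] showed how to pass from the first quantity to the second for one set. Treating the cells separately leaves gaps and overlaps, so that Lemma 4 does not apply. For partitions in a fixed dimension there is the convergence theorem of Esedoḡlu and Otto [6]. We need a statement for partitions that is uniform in the dimension.

**Theorem 3.** *For every $q$ and $\eta>0$ there is $\delta>0$ with the following property. If a partition $X$ into $q$ cells has $N(t)\le\delta$, then some partition $Y$ into $q$ cells differs from $X$ on measure at most $\eta$ and satisfies*
$$\mathrm{Per}\,Y\le(1+\eta)\sqrt{2\pi}\,N(t)/t.$$

**Proof** Rescale so that $t=1$, and let $\nu=N(1)$. If $\nu=0$, one cell has full measure, so assume $0<\nu\le1$.

*A first scale.* Let $\zeta=\sqrt\nu$ and $\sigma_0=1/(2\sin(\zeta/2))\ge1/\zeta$. If $Z,Z'$ have correlation $\cos\zeta$, then $\sigma_0(Z'-Z)$ is standard Gaussian. So $x+\sigma_0Z$ and $x+\sigma_0Z'$ are separated with probability $\nu$. Since $1/(1+\cos\zeta)\le\frac12+\zeta^2$ and $a^2\varphi(a)\le1$, the minimum in (G3) is at least $\zeta(\varphi(a)-\zeta^2)/\sqrt{2\pi}$. Apply this to each cell for fixed $x$, then sum and integrate. We get $\sqrt{2\pi}\,\nu\ge\zeta(\sigma_0H(\sigma_0)-q\zeta^2)$, and hence

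$$H(\sigma_0)\le B:=(\sqrt{2\pi}+q\sqrt\nu)\,\nu.$$

*A scale at which (G1) is nearly tight.* Fix an integer $M\ge2$ and let $\sigma_j=M^{2j}\sigma_0$. By (5), $H(\sigma_j)\le e^{1/M}B$ for $j\le M$, and

$$H(\sigma_j)-T(\sigma_j)\le H(\sigma_j)-H(\sigma_{j+1})+M^{-2}H(\sigma_j).$$

Summing over $j<M$, we find $\sigma=\sigma_j$ with

$$T(\sigma)\le e^{1/M}B,\qquad H(\sigma)-T(\sigma)\le4B/M.\tag{6}$$

From now on $u_i=P_\sigma1_{X_i}$.

*Three cells rarely meet.* Fix $0<\beta<1/(2q)$. We claim that there is $c(\beta)>0$ such that

$$\sum_i\big(I(u_i(x))-\sigma|\nabla u_i(x)|\big)\ge c(\beta)\tag{7}$$

whenever three of the $u_i(x)$ exceed $\beta$. We use the stability of (G1), as in [13]. Let $\Omega=\{z:x+\sigma z\in X_i\}$. Let $e$ be a unit vector in the direction of $\mathbb E[Z;Z\in\Omega]$, and let $\Pi=\{z\cdot e>a\}$ have the same measure as $\Omega$. The $i$th term of (7) equals

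$$\mathbb E\big[\,|Z\cdot e-a|\,;\,Z\in\Pi\triangle\Omega\,\big]\ge\tfrac14\Pr[Z\in\Pi\triangle\Omega]^2.$$

If the claim failed, there would be triples of half-spaces, with measures in $[\beta,1-\beta]$, whose pairwise intersections have measure tending to zero. Three half-spaces depend on only three dimensions. By compactness we would get three disjoint open half-spaces in $\mathbb R^3$. This is impossible, since disjoint half-spaces have opposite normals.

*Rounding.* Let $y_i=(u_i-\beta)_+$ and $W=\sum_iy_i\ge1-q\beta$. Run one Poisson process on $\{1,\ldots,q\}$, and put $x$ in $Y_i$ if $i$ wins for the density $y(x)/W(x)$.

The description of total variation by difference quotients gives $\mathrm{Per}\,Y\le\sqrt{2\pi}\liminf_{h\to0}N_Y(h)/h$. The $y_i$ are Lipschitz, so Lemma 2 and Fatou's lemma yield

$$\mathbb E\,\mathrm{Per}\,Y\le\int W^{-2}\sum_{i,j}|y_i\nabla y_j-y_j\nabla y_i|.$$

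The integrand vanishes almost everywhere on the set where only one $y_i$ is positive. Where exactly $y_i$ and $y_j$ are positive, use

$$2(y_i\nabla u_j-y_j\nabla u_i)=(y_i+y_j)(\nabla u_j-\nabla u_i)+(y_i-y_j)(\nabla u_i+\nabla u_j).$$

Since $\sum_l\nabla u_l=0$, the integrand there is at most $\sum_l|\nabla u_l|/W$. Where three or more are positive, it is at most $2\sum_l|\nabla u_l|/W\le2q/\sigma$. By (7), this last set has measure at most $\sigma(H(\sigma)-T(\sigma))/c(\beta)$. Hence (6) shows that some outcome has

$$\mathrm{Per}\,Y\le\Big(\frac{e^{1/M}}{1-q\beta}+\frac{8q}{c(\beta)M}\Big)B.$$

A point $x\in X_i$ with $u_i(x)\ge1-\beta$ always lies in $Y_i$. By Markov's inequality, the remaining points have measure at most $N(\sigma)/\beta\le\lceil\sigma\rceil\nu/\beta\le3M^{2M}\sqrt\nu/\beta$. Now choose $\beta$ small, then $M$ large, and then $\delta$ small. □

We will use Theorem 3 in a linear form, which can be averaged.

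**Lemma 5.** *For every $q$ and $\eta>0$ there is $K$ such that every partition into $q$ cells satisfies, for all $t,\sigma>0$,*
$$H(\sigma)\le(1+\eta)\sqrt\pi\,\frac{N(t)}t+\frac{C+KN(t)}\sigma.$$
*The constant $C$ is absolute.*

**Proof** Decrease $\eta$ until $\eta\le1/2$ and $qI(\eta)\le1$. Take $\delta$ from Theorem 3, and let $K=q/\delta$. If $N(t)>\delta$, then $\sigma H(\sigma)\le q\le KN(t)$. Otherwise apply Lemma 4 to the partition $Y$ of Theorem 3. We have $|I(a)-I(b)|\le I(|a-b|)$. By Jensen's inequality, replacing $Y$ by $X$ therefore changes $\sigma H(\sigma)$ by at most $qI(\eta)\le1$. □

## 5 When is RACE Optimal?

In this section we prove the matching lower bound. Extend a partition of the mesh to $\mathbb T$ by replacing each node $x$ with the cube $x+[0,1)^d$. We estimate $H$ from below using the sizes of the subsets, and from above using the cut fraction.

The first estimate is in the spirit of Ledoux's semigroup proof of Buser's inequality [8].

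**Lemma 6.** *Let $R\ge1$, $q=\lceil e^{R^2/2}\rceil$ and $p>3q$, and put*
$$A=\frac1k\sqrt{d\,J\Big(\frac{\ln(p/3)-R^2/2}{d}\Big)}.$$
*If all subsets of a partition have at most $3s$ nodes, they can be merged into $q$ cells, possibly empty, for which $H(R/A)\ge(1-C/R)A$.*

**Proof** Let $g$ be a Lipschitz function on $\mathbb T$ that vanishes outside a set of measure $3e^{R^2/2}/p$. We first show that

$$4\int|\nabla g|^2\ge A^2\int g^2.\tag{8}$$

Normalize $\int g^2=1$. By Jensen's inequality, $\int g^2\ln g^2\ge\ln(p/3)-R^2/2$. Consider the conditional density of coordinate $j$ given the others, rescaled to $\mathbb R/\mathbb Z$. By tensorization of entropy [9], the mean values of its Ent, summed over $j$, are at least $\int g^2\ln g^2$. The mean values of its Fis sum to $4k^2\int|\nabla g|^2$. Since $J$ is convex and nondecreasing, (8) follows.

Let $\sigma=R/A$. For a nonempty subset $X_i$, write $u=P_\sigma1_{X_i}$, $\omega=\omega(u)$ and $y=(R-\omega)_+$. The set $\{y>0\}=\{u>e^{-R^2/2}\}$ has measure at most $3e^{R^2/2}/p$, so (8) applies to $g=\sqrt u\,y$.

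By (G1), $|\nabla\omega|\le1/\sigma$. Hence $2\sigma|\nabla g|\le\sqrt u\,(\omega y+2)$ where $y>0$, and (8) gives

$$\int u\,(R^2-\omega^2)\,y^2\le\int u\,(4Ry+4).$$

The left side is at least $R\int uy^3$. The mean $\bar y=\int uy/\int u$ therefore satisfies $\bar y^3\le4\bar y+4$, so $\bar y\le3$. Summing over the subsets,

$$\sum_i\int u_i\min\{\omega(u_i),R\}\ge R-3.$$

Now color the subsets independently and uniformly with $q$ colors. Fix $x$ and $i$. Let $r=\min\{\omega(u_i(x)),R\}$, and let $U_i$ be the sum of the $u_j(x)$ over the color class of $i$. Then $\mathbb EU_i\le u_i(x)+1/q\le2e^{-r^2/2}$. Markov's inequality gives $\Pr[\omega(U_i)\le r-z]\le2e^{-z^2/2}$ for $0\le z\le r$, so $\mathbb E\,\omega(U_i)\ge r-3$.

By (G1), the partition into color classes has $\sigma H(\sigma)\ge\sum_i\int u_i\,\omega(U_i)-C$. The expectation of the right side is at least $R-C$. □

We next compare mesh steps with Gaussian steps. A full Gaussian step loses a constant factor, but a step in a sparse random set of coordinates loses almost nothing. For $0<\alpha\le1/4$, let $S$ contain each coordinate independently with probability $\alpha$. A subscript $S$ denotes projection to these coordinates. Let $N_S(t)$ be the probability that a uniform $x\in\mathbb T$ is separated from $x+tZ_S$.

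**Lemma 7.** *Suppose that a partition of the mesh has cut fraction at most $\varepsilon$. Then $N(1)\le C\varepsilon$. Moreover, for some $t$ depending only on $\alpha$,*
$$\mathbb E_SN_S(t)\le(1+C\sqrt\alpha)\sqrt{3\alpha/2}\;t\,\varepsilon.$$

**Proof** By Parseval's identity on $\mathbb Z_k^d$, there is a probability measure $\mu$ on $[-\pi,\pi]^d$ with the following property. A random integer step $Y$ with independent symmetric coordinates changes the subset of a uniform node with probability

$$\int\Big(1-\prod_j\mathbb E\cos\theta_jY_j\Big)\,d\mu(\theta).$$

Let $\psi(\theta)=\prod_j\frac13(1+2\cos\theta_j)$. For a positive integer $l$, the step $lv$ consists of $l$ steps $v$, so

$$\int(1-\psi(l\theta))\,d\mu\le l\varepsilon.\tag{9}$$

For $|z|\le1$ we have $0\le\frac13(1+2\cos z)\le e^{-z^2/3}$.

Let $r$ be a positive integer, and average $1-\psi(l\theta)$ over $1\le l\le r$. If $r|\theta_j|\le1$ for all $j$, use $1-\psi(l\theta)\ge1-e^{-l^2|\theta|^2/3}$. If $r|\theta_j|>1$ for some $j$, use $1-\psi(l\theta)\ge\frac13(1-\cos l\theta_j)$, whose average is bounded below by a positive absolute constant. In both cases the average is at least $\min\{1,r^2|\theta|^2\}/C$. By (9), and rounding $r$ up, every real $r\ge1$ satisfies

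$$\int\min\{1,r^2|\theta|^2\}\,d\mu\le Cr\varepsilon.\tag{10}$$

A Gaussian step $tZ_j$ changes coordinate $j$ of the underlying node by $\lfloor U+tZ_j\rfloor$, where $U$ is uniform in $[0,1)$. These changes are independent and symmetric, with second moment at most $t^2+1$. So $b_j=1-\mathbb E\cos(\theta_j\lfloor U+tZ_j\rfloor)$ satisfies

$$0\le b_j\le\min\{2,(t^2+1)\theta_j^2/2\}.$$

Since $1-\prod(1-b_j)\le\min\{2,\sum b_j\}$, the first claim follows from (10).

For the second, let $l=\lceil1/\alpha\rceil$, and define $t$ by $\alpha(t^2+1)/2=l^2/3$. Then $t\ge1/\alpha$. We have $\mathbb E_SN_S(t)=\int(1-\prod_j(1-\alpha b_j))\,d\mu$.

Call $j$ *low* if $l|\theta_j|\le1$, and let $D=\sum_{\rm low}l^2\theta_j^2/3$. Since $\alpha b_j\le\min\{2\alpha,l^2\theta_j^2/3\}$,

$$1-\prod_{\rm low}(1-\alpha b_j)\le1-e^{-(1+4\alpha)D}\le(1+4\alpha)(1-\psi(l\theta)).$$

At most $l^2|\theta|^2$ coordinates are not low. Including them adds at most $\min\{1,2\alpha l^2|\theta|^2\}$. By (9) and (10), $\mathbb E_SN_S(t)\le(1+C\sqrt\alpha)\,l\varepsilon$. Finally, $l\le(1+\alpha)\sqrt{3\alpha/2}\;t$. □

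A sparse set $S$ usually misses a gradient that is concentrated in a few coordinates. The next lemma shows that such gradients contribute little after smoothing.

**Lemma 8.** *For smooth $u\ge0$ on $\mathbb T$ and $\sigma>0$,*
$$\int|\nabla P_\sigma u|\le\frac1{\sqrt\alpha}\,\mathbb E_S\int|\nabla_Su|+\sqrt\alpha\int|\nabla u|+\frac1{\alpha^2\sigma}\int u.$$

**Proof** Let $e$ be the unit vector field in the direction of $\nabla P_\sigma u$, taken to be zero where this gradient vanishes. Let $a=P_\sigma e$. The left side equals $\int a\cdot\nabla u$. We have $|a|\le1$ and $|\partial a_j/\partial x_j|\le1/\sigma$.

Write $a=b+b'$, where $b_j$ is $a_j$ clipped to $[-\alpha,\alpha]$. The field $b'$ is Lipschitz and has at most $\alpha^{-2}$ nonzero coordinates at each point. So $|\mathrm{div}\,b'|\le1/(\alpha^2\sigma)$ almost everywhere. Integration by parts bounds $\int b'\cdot\nabla u$ by the last term.

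At each point, $|b_S|^2$ has mean at most $\alpha$ and variance at most $\alpha\sum b_j^4\le\alpha^3$. Hence $\mathbb E(|b_S|-\sqrt\alpha)_+^2\le\alpha^2$. For any vector $z$, Cauchy–Schwarz and $\mathbb E|z_S|^2=\alpha|z|^2$ give

$$b\cdot z\le\frac1\alpha\,\mathbb E\,|b_S||z_S|\le\frac1{\sqrt\alpha}\,\mathbb E|z_S|+\sqrt\alpha\,|z|.$$

Take $z=\nabla u$ and integrate. □

**Theorem 4.** *Let $d,p\to\infty$, with $k\ge3$ arbitrary. Suppose that partitions into any number of subsets, each of at most $3s$ nodes, have cut fractions $\varepsilon\to0$. Then $\varepsilon\ge(1-o(1))\varepsilon^*$.*

**Proof** Fix a large $R$. Merge the subsets into $q$ cells by Lemma 6, which does not increase the cut fraction. Put $\alpha=R^{-1/5}$ and $\sigma=\sqrt R/A$, and let $u_i=P_\sigma1_{X_i}$ for the merged cells.

Take $K$ from Lemma 5 with $\eta=\alpha$, and $t$ from Lemma 7. Both depend only on $R$. Since $\varepsilon\to0$, eventually $KN(1)\le1$ and $K\,\mathbb E_SN_S(t)\le1$. Lemma 5, with step length $1$, then gives the rough bound

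$$T(\sigma')\le H(\sigma')\le C\varepsilon+C/\sigma'\qquad\text{for all }\sigma'>0.\tag{11}$$

For fixed $S$, freezing the coordinates outside $S$ divides $\mathbb T$ into tori of dimension $|S|$. Apply (5) and Lemma 5 in each of them, and average. This bounds the gradients $\nabla_S$ of the indicators smoothed in the coordinates of $S$. Smoothing in the other coordinates as well cannot increase their $L^1$ norms. By Lemma 7,

$$\mathbb E_S\sum_i\int|\nabla_Su_i|\le(1+C\sqrt\alpha)\sqrt{3\pi\alpha/2}\;\varepsilon+C/\sigma.$$

Sum Lemma 8 over the cells, and use (11) for its middle term:

$$T(\sqrt2\,\sigma)\le(1+C\sqrt\alpha)\sqrt{3\pi/2}\;\varepsilon+\frac C{\alpha^2\sigma}.$$

Now apply (5) to the scales $\sqrt2\,\sigma$ and $R/A$, whose ratio is $\sqrt{2/R}$. With Lemma 6 and (11), this gives

$$(1-C/R)A\le H(R/A)\le(1+CR^{-1/10})\sqrt{3\pi/2}\;\varepsilon+CR^{-1/10}A.$$

By (1) and (2), $A\sim\sqrt{3\pi/2}\;\varepsilon^*$. So $\liminf\varepsilon/\varepsilon^*\ge1-CR^{-1/10}$, and $R$ was arbitrary. □

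**Proof of Theorem 1** Let $\varepsilon^*\to0$. Use the kernel of Theorem 2, with $\eta\to0$ slowly. The cells of RACE have expected cut fraction at most $(1+o(1))\varepsilon^*$. By Theorem 4, every outcome has cut fraction at least $(1-o(1))\varepsilon^*$. By Markov's inequality, the cut fraction is therefore $(1+o(1))\varepsilon^*$ with probability $1-o(1)$. Lemma 3 gives both upper bounds.

A partition into $p$ subsets with cut fraction $\varepsilon$ has on average $\varepsilon3^ds$ external edges per subset. Theorem 4 thus gives the lower bound for SIMPLE MESH PARTITION.

An optimal solution of MESH PARTITION eventually costs at most $ws+2\varepsilon^*3^ds$. If $w\ge3^d\varepsilon^*$, its subsets have at most $3s$ nodes. Its cost is at least the average load $ws+\varepsilon3^ds$, so $\varepsilon\le2\varepsilon^*$, and Theorem 4 applies again. This proves (a).

For (b), a subsequence of equi-partitions with $\varepsilon\to0$ would contradict Theorem 4. □

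We finish with the two tools that suffice for hypercubes, namely boxes and bounds on a single subset. The first result applies to PAIRING whenever each of its passes merges boxes along a common axis.

**Theorem 5.** *A grid of $p\ge2$ congruent boxes has cut fraction at least $\min\{1,\varepsilon^*\sqrt{\min\{d,\ln p\}}\}/C$. In the setting of Theorem 1(a), its communication cost therefore exceeds the optimum by a factor tending to infinity.*

**Proof** Let axis $j$ be divided into $q_j$ equal intervals, where $\prod q_j=p$. The cut fraction is $1-\prod_{q_j>1}(1-2q_j/(3k))$. By the arithmetic-geometric mean inequality, $\sum_{q_j>1}q_j\ge d(p^{1/d}-1)$. By Lemma 1, this is at least $k\varepsilon^*\sqrt{\min\{d,\ln p\}}/C$. □

**Theorem 6.** *If $d,p\to\infty$ and $\varepsilon^*\to0$, some set of exactly $s$ nodes has at most $(1/\sqrt2+o(1))\,\varepsilon^*3^ds$ external edges.*

**Proof** Take the kernel of Theorem 2, with $\eta\to0$ slowly. Integrate the size and the boundary of $\{x\in V:F(x-y)>\tau\}$ over $y\in\mathbb T$ and $\tau>0$. The results are $n\int F$ and at most $\frac n2\mathbb E_v\int|v\cdot\nabla F|$. By (4), some nonempty such set $Q$ has $\partial Q\le(1/\sqrt2+o(1))\varepsilon^*|Q|$. It has $o(s)$ nodes, and $o(\varepsilon^*s)$ in each layer.

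Form a union of translates of $Q$. While the union has fewer than $s$ nodes, some translate meets it in at most $|Q|/p$ nodes, and we add that translate. Shorten the last translate to an interval, as in Lemma 3, to reach exactly $s$ nodes. Since $\partial$ is subadditive, the bound follows. □

## 6 Conclusion

We determined the optimal bottleneck communication of the toroidal mesh with diagonals to first order, when the dimension and the number of processors both grow and the cut fraction can tend to zero. The heuristic RACE attains it with subsets of equal size. In this range the subsets of a partition cannot all be as tightly clustered as the best single subset, and congruent boxes are far from optimal.

The results do not give the optimum for fixed $d$, for fixed $p$, or for meshes without wraparound. It would also be interesting to know whether RACE remains optimal when $\varepsilon^*$ tends to a positive constant.
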